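# On Universal Splits and their Application to the Budgeted MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Keywords**: analysis of algorithms, Max-Cut, semidefinite programming, submodular functions.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and non-negative edge-weights $w_{ij}$. For $S\subseteq V$, let $cut(S)$ be the weight of the edges with exactly one end in $S$, and $w(S)$ the weight of those with at least one. The Budgeted MAX-CUT (BMAX-CUT) problem asks for a set of largest cut among the sets whose node costs fit a budget. A subset of an affordable set is affordable, so an affordable set $S$ is worth

$$m(S):=\max_{A\subseteq S}cut(A).$$

Zhang and Ye [18] approximate this problem in two stages. They find an affordable $S$ with large coverage $w(S)$, and then split $S$ in two and keep one part. The second stage secures $\frac12w(S)\ge\frac12m(S)$. It can be done by tossing a coin for each node, even before the costs, the budget and $S$ are known. We ask whether a split chosen in advance, from the graph alone, can do better than the coins.

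Call a random set $R\subseteq V$ a *$\rho$-universal split* if

$$\mathbf E\,cut(S\cap R)\ge\rho\, m(S)\qquad\text{for every }S\subseteq V.$$

Call it *strongly $\rho$-universal* if this holds with $m(S)$ replaced by

$$m^+(S):=cut(S)+(\text{the maximum cut of the subgraph induced by }S).$$

This is the weight of the best three-way cut $(S^1,S^2,V\setminus S)$. We have $\frac12w(S)\le m(S)\le m^+(S)\le w(S)$.

Several later results have the same factor $\frac12$. Feige, Mirrokni and Vondrák [8] showed that fair coins attain half the maximum of any non-negative symmetric submodular function. Amanatidis, Birmpas and Markakis [2] reduce symmetric objectives to monotone ones through the two sides of a locally optimal cut, again losing one half. For a constraint known in advance, Feldman [9] obtains $0.432$ for symmetric submodular functions over solvable down-closed polytopes. Semidefinite programming gives $0.858$ for BMAX-CUT with unit costs [15, 17]. Other work commits early to something different. The universal families of [1, 6] are chosen before the function is known, and concern only $S=V$. Fault tolerant cuts [5] maximize the value left after a worst-case deletion of nodes.

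To our knowledge, no universal split with a constant ratio above $\frac12$ was known for general graphs. We determine a constant $\rho^*$, defined in (1), with $0.637\le\rho^*<0.638$ and the following properties.

- Every graph has a strongly $\rho^*$-universal split. For fixed $\epsilon>0$, a strongly $(\rho^*-\epsilon)$-universal split can be sampled in polynomial time (Theorem 2).
- Assuming the Unique Games Conjecture (UGC) and $NP\ne RP$, the constant $\rho^*$ is the exact polynomial-time threshold for strongly universal splits. Under the same assumptions, the threshold for universal splits lies between $\rho^*$ and $0.644$ (Theorem 3).

Without any assumption, no ratio above $\frac23$ is possible on all graphs. We also show that every non-negative symmetric submodular function has a $0.561$-universal split, although polynomially many value queries cannot achieve any constant above $\frac12$ (Theorem 4).

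As an application, a universal split yields an objective that can replace coverage in the first stage of [18].

**Theorem 1** *If $G$ has a $\rho$-universal split $R$, then there is a monotone submodular function $h$ with $\rho\,m\le h\le m$.*

*Moreover, let $0<\epsilon<\rho$, and let $R_1,\dots,R_K$ be $K=\lceil n/\epsilon^2\rceil$ independent samples of $R$. From them one can construct in polynomial time a monotone submodular $h$, evaluated by one minimum cut computation, such that with probability at least $1-2^{-n}$,*

$$(\rho-\epsilon)\,m(S)\le h(S)\le\max_k cut(S\cap R_k)\qquad\text{for all }S\subseteq V.$$

Consider any family of feasible sets that is closed under taking subsets. If $S$ is an $\alpha$-approximate maximizer of $h$ over the family, then the best $S\cap R_k$ is a $(\rho^*-\epsilon)\alpha$-approximate maximum cut over it. This improves the $\alpha/2$ of [18, Lemma 1], and one preprocessing of the graph serves all such constraints. We do not claim a better ratio than specialized algorithms give for a single known budget.

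## 2 Approximation Algorithm for Universal Splits

Let $\Phi$ be the standard normal distribution function, and write $p=\Phi(\tau)$. For two standard normal variables with correlation $r$, let $\psi_p(r)$ be the probability that exactly one of them is at most $\tau$. Define

$$F(p,t)=\frac{2(1-t)p+t\,\psi_p(-t)}{2-t},\qquad \rho^*=\max_{0\le p\le1}\ \min_{0\le t\le 1}F(p,t),\tag{1}$$

and let $p^*$ attain the maximum.

The function $\psi$ is continuous, with $\psi_p(1)=0$, $\psi_p(0)=2p(1-p)$ and $\psi_p(-1)=2\min\{p,1-p\}$. For $0<p<1$ and $|r|<1$, the standard formulas for the bivariate normal distribution give

$$\frac{\partial\psi}{\partial r}=-\frac{e^{-\tau^2/(1+r)}}{\pi\sqrt{1-r^2}},\qquad \frac{\partial\psi}{\partial p}=2-4\,\Phi\!\left(\tau\sqrt{\frac{1-r}{1+r}}\right).\tag{2}$$

Thus $\psi$ is decreasing in $r$ and concave in $p$.

**Lemma 1** *If $\frac23\le p<1$, then $\psi_p$ is concave on $[-1,1]$.*

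**Proof.** The logarithmic derivative of $-\partial\psi/\partial r$ is $\tau^2/(1+r)^2+r/(1-r^2)$. With $u=1-r$, it is non-negative exactly when $\tau^2\ge3-u-2/u$. The right side is at most $3-2\sqrt2=(\sqrt2-1)^2$. On the other hand, $\frac16\le\Phi(\tau)-\frac12\le\tau/\sqrt{2\pi}$, so $\tau\ge\sqrt{2\pi}/6>\sqrt2-1$. ■

Integrating (2) gives

$$\psi_p(-t)=2p(1-p)+\frac1\pi\int_0^{\arcsin t}e^{-\tau^2/(1-\sin\theta)}\,d\theta .$$

We use the following numerical values of this integral and of (2). The proofs allow an error of one unit in the last digit.

| $p$ | $t$ | $\psi_p(-t)$ | $\partial\psi_p(-t)/\partial p$ |
|---|---|---|---|
| $2/3$ | 0.5 | 0.5732 | |
| 0.68 | 0.6 | 0.5816 | −1.301 |
| 0.68 | 0.65 | 0.5930 | −1.380 |
| 0.68 | 0.7 | 0.6040 | |

**Lemma 2** *We have $0.637\le\rho^*<0.638$ and $\frac23<p^*\le0.6815$.*

**Proof.** Take $p=0.68$. At $t=0,\ 0.7,\ 1$, the value $\psi_p(-t)$ is at least $0.4352,\ 0.6039,\ 0.64$, respectively. By Lemma 1,

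$$\psi_p(-t)\ge\min\{0.4352+0.241t,\ \ 0.5196+0.1204t\}.$$

Hence $(2-t)(F(p,t)-0.637)$ is at least the smaller of

$$0.086-0.2878t+0.241t^2\qquad\text{and}\qquad0.086-0.2034t+0.1204t^2 .$$

Both have negative discriminant, so $\rho^*\ge0.637$.

By (2), $F(p,\frac12)=\frac13(2p+\psi_p(-\frac12))$ is non-decreasing in $p$. It is below $0.636$ at $p=\frac23$, so $p^*>\frac23$. Then $2(1-p^*)=F(p^*,1)\ge0.637$ gives $p^*\le0.6815$.

Finally, $F(p,0.6)=\frac17(4p+3\psi_p(-0.6))$ is concave in $p$. At $p=0.68$ its value is below $0.6379$ and its derivative lies in $(0,0.02)$. So $\rho^*\le F(p^*,0.6)<0.638$. ■

For the rest of this section, write $p=p^*$, $\rho=\rho^*$ and $\psi=\psi_{p^*}$. Taking $t=0$ and $t=1$ in (1) gives $p\ge\rho$ and $\psi(-1)\ge\rho$. Since $\psi$ is concave and $\psi(1)=0$,

$$\psi(r)\ge\rho\,\frac{1-r}2\qquad\text{for }-1\le r\le1.\tag{3}$$

Let $\mathcal Y$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. Let $\mathcal X$ be the set of pairs $(C,b)$ in which $C$ is positive semidefinite, all $C_{ii}\le1$, and

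$$|C_{ij}|\le b_{ij}\le\min\{C_{ii},C_{jj}\}\qquad\text{for }(i,j)\in E.$$

This set relaxes the choice of $S$ together with a cut of $S$. Put

$$H(Y;C,b)=\sum_{(i,j)\in E}w_{ij}\left[(p-\rho)(C_{ii}+C_{jj}-2b_{ij})+b_{ij}\psi(Y_{ij})-\rho\,\frac{b_{ij}-C_{ij}}2\right].$$

Our algorithm uses the hyperplane rounding of Goemans and Williamson [10] with a shifted threshold, as in [17]. For an earlier use of minimax arguments in choosing a Max-Cut rounding, see O'Donnell and Wu [16].

**Splitting Algorithm**

**Step 1.** Find $Y\in\mathcal Y$ that maximizes $\min_{(C,b)\in\mathcal X}H(Y;C,b)$.

**Step 2.** Draw a normal vector $\xi$ with mean zero and covariance matrix $Y$.

**Step 3.** Output $R=\{i:\ \xi_i\le\Phi^{-1}(p)\}$.

**Lemma 3** *The optimal value in Step 1 is non-negative.*

**Proof.** The sets $\mathcal X$ and $\mathcal Y$ are compact and convex. The function $H$ is continuous, linear in $(C,b)$, and concave in $Y$ by Lemmas 1 and 2. By the minimax theorem, it suffices to find, for each $(C,b)$, some $Y$ with $H\ge0$.

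Write $C$ as the Gram matrix of vectors $v_i$. Normalize the nonzero vectors, replace the zero vectors by arbitrary unit vectors, and let $Y$ be the resulting Gram matrix. We show that every bracket in $H$ is non-negative.

If $b_{ij}=0$, then $C_{ij}=0$ and the claim follows from $p\ge\rho$. Otherwise put $x=(C_{ii}+C_{jj})/2$, so that

$$Y_{ij}=\frac{C_{ij}}{\sqrt{C_{ii}C_{jj}}},\qquad 0<b_{ij}\le\sqrt{C_{ii}C_{jj}}\le x.$$

If $C_{ij}\ge0$, then $Y_{ij}\le C_{ij}/b_{ij}$. By (3), $b_{ij}\psi(Y_{ij})\ge\rho(b_{ij}-C_{ij})/2$, and the remaining term is non-negative.

If $C_{ij}<0$, put $t=-C_{ij}/x$ and $u=b_{ij}/x$. Then $0<t\le u\le1$ and $Y_{ij}\le-t$. The bracket is therefore at least $x$ times

$$2(p-\rho)(1-u)+u\,\psi(-t)-\rho\,\frac{u+t}2 .$$

This expression is affine in $u$. At $u=t$ it equals $(2-t)(F(p,t)-\rho)\ge0$. At $u=1$ it is non-negative by (3). ■

**Theorem 2** *Every graph has a strongly $\rho^*$-universal split. For fixed $\epsilon>0$ and rational weights, a strongly $(\rho^*-\epsilon)$-universal split can be sampled in polynomial time.*

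**Proof.** Fix $S$ and a maximum cut $(S^1,S^2)$ of the subgraph it induces. Let $\chi$ be $1$ on $S^1$, $-1$ on $S^2$ and $0$ elsewhere. Then $C=\chi\chi^T$ and $b_{ij}=|\chi_i\chi_j|$ form a point of $\mathcal X$.

An edge with one end in $S$ is cut by $S\cap R$ with probability $p$. An edge with both ends in $S$ is cut with probability $\psi(Y_{ij})$. Therefore

$$H(Y;C,b)=\mathbf E\,cut(S\cap R)-\rho\,m^+(S),\tag{4}$$

and Lemma 3 proves the first statement.

For the second, let $\delta=\epsilon/8$. Choose rationals $\tilde p\in[p,p+\delta]$ and $\tilde\rho\in[\rho-\delta,\rho]$. Choose also a minimum $\tilde\psi$ of finitely many rational affine functions with $\psi\le\tilde\psi\le\psi+\delta$ on $[-1,1]$. These choices do not depend on the graph. Substituting them in $H$ gives a function $\tilde H\ge H$, and at the point used in (4) we have $\tilde H\le H+2\delta w(S)$.

The bodies $\mathcal X$ and $\mathcal Y$ are bounded and have polynomial-time membership tests. In their free coordinates, they contain balls of inverse polynomial radius around $(C,b)=(\frac12I,\frac14\mathbf 1)$ and $Y=I$. The ellipsoid method [11, Section 4.3] therefore evaluates the concave function $\min_{\mathcal X}\tilde H$, and maximizes it over $\mathcal Y$, in time polynomial in the input size and the number of bits of accuracy. This function is Lipschitz, so slightly shrinking the off-diagonal entries restores exact feasibility at negligible cost.

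We thus obtain $Y\in\mathcal Y$ with $\min_{\mathcal X}\tilde H\ge-\delta w_{\min}$, where $w_{\min}$ is the least positive weight. We then perform Steps 2 and 3 accurately enough that the outcome on each pair of nodes is within total variation distance $\delta$ of the exact one. If $w(S)=0$, there is nothing to prove. Otherwise $w_{\min}\le w(S)$, and the total loss in (4) is at most $4\delta w(S)\le\epsilon\,m^+(S)$. ■

**Proof of Theorem 1.** The function $g(S)=\mathbf E\,cut(S\cap R)$ is submodular and satisfies $\rho\,m\le g\le m$. We make it monotone in the classical way (see [14]):

$$h(S)=\min_{S\subseteq U\subseteq V}g(U).$$

If $U$ and $U'$ attain the minimum for $S$ and $S'$, then

$$h(S)+h(S')\ge g(U\cup U')+g(U\cap U')\ge h(S\cup S')+h(S\cap S').$$

So $h$ is submodular. Also $h\le g$, and $h(S)=g(U)\ge\rho\,m(U)\ge\rho\,m(S)$.

For the second statement, use $g(S)=\frac1K\sum_kcut(S\cap R_k)$ instead. Each $cut(S\cap R_k)$ lies in $[0,m(S)]$. By Hoeffding's inequality, $g(S)\ge(\rho-\epsilon)m(S)$ for all $S$, except with probability $2^ne^{-2K\epsilon^2}\le2^{-n}$.

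To evaluate $h$, build a network on $V\cup\{0\}$. For each $k$, include every edge with both ends in $R_k$, and replace every edge with exactly one end $i$ in $R_k$ by $(i,0)$. Divide all weights by $K$. Then $g(U)$ is the cut of $U$ in this network, and $h(S)$ is the minimum cut separating $S$ from node $0$. ■

## 3 Limits on the Performance Guarantee

A Unique Games instance is a bipartite graph $(U,W)$, regular on the side $U$, with a permutation $\pi_{uv}$ of $\{1,\dots,L\}$ on each edge. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(v))=\ell(u)$. The UGC asserts that for every $\eta>0$ there is an $L$ for which it is NP-hard to distinguish instances with a satisfiable fraction at least $1-\eta$ from those with at most $\eta$ (see [13]).

Our reduction follows Khot, Kindler, Mossel and O'Donnell [13]; see also [3] for cardinality constraints. Here the hidden labeling determines the sets $S$ on which the split is tested.

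Let $\Omega$ be a finite set with the uniform measure. For $f:\Omega^L\to[0,1]$, let $f=\sum_Zf^Z$ be its orthogonal (Efron–Stein) decomposition over sets $Z$ of coordinates. Put

$$\mathrm{Inf}^{\le k}_i(f)=\sum_{Z\ni i,\ |Z|\le k}\|f^Z\|^2 .$$

These influences are convex in $f$, each is at most $1$, and their sum is at most $k$. For a symmetric stochastic matrix $P$ on $\Omega$, let $\lambda(P)$ be its norm on functions of mean zero. The next lemma is the case of two equal functions in Theorem 3.1 of Dinur, Mossel and Regev [7].

**Lemma 4** *Suppose $\lambda=\lambda(P)<1$ and $\gamma>0$. There are $k$ and $\delta>0$, independent of $L$, such that every $f:\Omega^L\to[0,1]$ with mean $p$ and all $\mathrm{Inf}_i^{\le k}(f)<\delta$ satisfies*

$$\langle f,P^{\otimes L}f\rangle\ge p-\tfrac12\psi_p(-\lambda)-\gamma .$$

Now partition $\Omega$ into *blocks* and give each symbol a sign. A *test* is a rational symmetric stochastic matrix $P$ with $\lambda(P)<1$ in which every step inside a block changes the sign. It is *one-sided* if every step between blocks joins two positive symbols. Let $t(P)$ be the probability that a step from a uniform symbol stays in its block.

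**Lemma 5** *Let $P$ be a test with parameters $t$ and $\lambda$, and let $\gamma>0$. Draw $x\in\Omega^L$ uniformly, and obtain $y$ by an independent step of $P$ in each coordinate. Let $e_i$ indicate that $x_i$ and $y_i$ lie in the same block. There are $k$ and $\delta>0$, independent of $L$, such that every $f:\Omega^L\to[0,1]$ with mean $p$ and all influences $\mathrm{Inf}^{\le k}$ below $\delta$ satisfies, for every $i$,*

$$2p-2\,\mathbf E[e_if(x)f(y)]\le2(1-t)p+t\,\psi_p(-\lambda)+4\gamma .$$

**Proof.** Take $k$ and $\delta$ from Lemma 4. Increase $k$ and decrease $\delta$ until $4\sqrt{\delta+\lambda^{2k}}\le\gamma$.

Let $Q$ be $P$ with its entries between different blocks set to zero. Let $D$ act as $Q-tP$ on coordinate $i$ and as $P$ on every other coordinate. Then $D$ is symmetric, and

$$\mathbf E[e_if(x)f(y)]=t\langle f,P^{\otimes L}f\rangle+\langle f,Df\rangle .$$

Write $f=f_0+f_1$, where $f_0$ is the average of $f$ over coordinate $i$. Since $\langle1,(Q-tP)1\rangle=0$, we have $\langle f_0,Df_0\rangle=0$.

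Applying $P$ to the coordinates other than $i$ preserves the orthogonal decomposition. For $Z\ni i$, it multiplies $\|f^Z\|$ by at most $\lambda^{|Z|-1}$. As $\|Q-tP\|\le2$, we get $\|Df_1\|\le2\sqrt{\delta+\lambda^{2k}}$. Hence

$$|\langle f,Df\rangle|=|\langle f_0+f,Df_1\rangle|\le2\|Df_1\|\le\gamma,$$

and Lemma 4 completes the proof. ■

**Lemma 6** *Assume the UGC and $NP\ne RP$. Let $P_1,\dots,P_J$ be tests on the same blocks and signs, with parameters $t_j$ and $\lambda_j$. Let $\mu_j\ge0$ be rationals with sum $1$, and put*

$$B=\max_{0\le p\le1}\sum_j\mu_j\,\frac{2(1-t_j)p+t_j\psi_p(-\lambda_j)}{2-t_j}.$$

*For no $\epsilon>0$ can a strongly $(B+\epsilon)$-universal split of every graph be sampled in polynomial time. If the tests are one-sided, the word "strongly" may be omitted.*

**Proof.** Suppose that such a sampler exists; then $B+\epsilon\le1$. Let $\gamma=\epsilon/16$, and take $k$ and $\delta\le1$ that satisfy Lemma 5 for all the tests. Put

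$$\eta=\frac{\epsilon\delta^2}{32k}\le\frac\epsilon{32},$$

and consider a Unique Games instance with this $\eta$.

We build a graph on the nodes $W\times\Omega^L$. For each $j$, perform the following experiment. Choose a uniform $u\in U$, two independent uniform neighbors $v,v'$ of $u$, and a pair $(x,y)$ from $P_j$ as in Lemma 5. Output the nodes $(v,x\circ\pi_{uv})$ and $(v',y\circ\pi_{uv'})$, where $(x\circ\pi)_i=x_{\pi(i)}$. Each outcome adds its probability times $c_j:=\mu_j/(2-t_j)$ to the weight of that pair. Loops are discarded. Note that $\sum_jc_j\le1$.

Suppose that a labeling $\ell$ satisfies a fraction at least $1-\eta$ of the edges. Give the node $(v,x)$ the symbol $x_{\ell(v)}$, and let $S_a$ be the set of nodes whose symbol is in block $a$. With probability at least $1-2\eta$, independently of $(x,y)$, both edges chosen in the experiment are satisfied. The two output nodes then have the symbols $x_{\ell(u)}$ and $y_{\ell(u)}$.

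Split each $S_a$ by sign. A step inside a block is counted in one of the resulting three-way cuts, and a step between blocks is counted in two. Therefore

$$\sum_am^+(S_a)\ge(1-2\eta)\sum_jc_j(2-t_j)=1-2\eta.\tag{5}$$

If the tests are one-sided, the same count applies to the cuts of the positive parts of the $S_a$. In that case (5) holds for $m$.

Now fix any node set $R$. Let $R_v(x)$ indicate that $(v,x)\in R$, and let $f_u(x)$ be the average of $R_v(x\circ\pi_{uv})$ over the neighbors $v$ of $u$. Call $u$ *influential* if $\mathrm{Inf}_i^{\le k}(f_u)\ge\delta$ for some $i$. Let $\theta(R)$ be the fraction of influential nodes in $U$.

Consider a pair of nodes whose indicators of membership in $R$ are $r$ and $r'$. Per unit weight, it contributes $r+r'-2err'$ to $\sum_acut(S_a\cap R)$, where $e$ indicates that the two nodes lie in the same $S_a$. In the experiment, $e=e_{\ell(u)}$ except with probability at most $2\eta$. Writing $\mathbf E_j$ for expectation over $(x,y)$ from $P_j$, Lemma 5 gives

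$$\begin{aligned}\sum_acut(S_a\cap R)&\le4\eta+\mathbf E_u\sum_jc_j\Big(2\,\mathbf Ef_u-2\,\mathbf E_j[e_{\ell(u)}f_u(x)f_u(y)]\Big)\\&\le4\eta+B+4\gamma+2\theta(R).\end{aligned}$$

When $R$ is drawn by the sampler, (5) shows that the left side has expectation at least $B+\epsilon-2\eta$. It follows that $\mathbf E\,\theta(R)\ge\epsilon/4$.

We can now compute a labeling from $R$ without knowing $\ell$. Label each influential $u$ by a coordinate $i$ of influence at least $\delta$. By convexity, at least a fraction $\delta/2$ of its neighbors $v$ satisfy $\mathrm{Inf}^{\le k}_{\pi_{uv}^{-1}(i)}(R_v)\ge\delta/2$. Each $R_v$ has at most $2k/\delta$ coordinates of such influence; label $v$ by a random one of them. All remaining labels are arbitrary. The expected satisfied fraction is at least

$$\frac\epsilon4\cdot\frac\delta2\cdot\frac\delta{2k}=2\eta .$$

So with probability at least $\eta$, we find in polynomial time a labeling that satisfies more than a fraction $\eta$ of the edges. On an instance with satisfiable fraction at most $\eta$, this never happens. Repetition gives $NP=RP$, a contradiction. ■

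**Theorem 3** *(a) On the 4-cycle with unit weights, no submodular $g$ satisfies $\rho\,m\le g\le m$ with $\rho>\frac23$. In particular, this graph has no $\rho$-universal split with $\rho>\frac23$.*

*(b) Assume the UGC and $NP\ne RP$. For no $\epsilon>0$ can a strongly $(\rho^*+\epsilon)$-universal split of every graph be sampled in polynomial time.*

*(c) Under the same assumptions, no polynomial-time algorithm samples a $0.644$-universal split of every graph.*

**Proof.** (a) Let $1,2,3$ be consecutive nodes. Then $m(\{2\})=m(\{1,2\})=m(\{2,3\})=2$ and $m(\{1,2,3\})=4$. Hence

$$4\ge g(\{1,2\})+g(\{2,3\})\ge g(\{2\})+g(\{1,2,3\})\ge6\rho .$$

For a split $R$, apply this to $g(S)=\mathbf E\,cut(S\cap R)$.

(b) By continuity, there are rationals $t_1,\dots,t_J\in(0,1)$ with $\max_p\min_jF(p,t_j)<\rho^*+\epsilon$. Since $F$ is concave in $p$, the minimax theorem gives a probability vector $\mu$, which we may take rational, with

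$$\max_p\sum_j\mu_jF(p,t_j)<\rho^*+\epsilon .$$

Take $q$ blocks, each with one symbol of each sign. With probability $t_j$, the test $P_j$ moves to the other symbol of the block. Otherwise it moves to a uniform symbol outside the block. Its eigenvalues on functions of mean zero are $-t_j$ and $t_j-(1-t_j)/(q-1)$. Thus $\lambda_j=t_j$ for large $q$, and Lemma 6 applies.

(c) Take $q$ blocks, each with $400$ positive and $169$ negative symbols, and let $\beta=169/400=0.65^2$. A negative symbol moves to a uniform positive symbol of its block. A positive symbol moves with probability $\beta$ to a uniform negative symbol of its block, and otherwise to a uniform positive symbol of another block. This matrix is symmetric and one-sided, with $t=2\beta/(1+\beta)$.

The matrix annihilates the functions that have mean zero on each sign class of each block. On functions constant on these classes, its eigenvalues are those of

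$$\begin{pmatrix}(1-\beta)\kappa&\beta\\1&0\end{pmatrix},\qquad\kappa=1\ \text{ or }\ \kappa=-\frac1{q-1}.$$

The case $\kappa=1$ occurs once and gives $1$ and $-\beta$. The other eigenvalues tend to $\pm\sqrt\beta$ as $q\to\infty$. Hence $\lambda\to0.65$, and $B$ tends to the maximum of the concave function

$$\varphi(p)=0.5775\,p+0.4225\,\psi_p(-0.65).$$

The table gives $\varphi(0.68)<0.6433$ and $-0.006<\varphi'(0.68)<0$. At $p=0.6$, the concavity of $\Phi$ on $[0,\infty)$ and (2) give $\partial\psi/\partial p\ge-0.4\sqrt{1.65/0.35}>-0.87$. So $\varphi'(0.6)>0$, and the maximum lies in $[0.6,0.68]$. It is below $0.6433+0.08\cdot0.006<0.644$, and Lemma 6 applies for large $q$. ■

The bound in (a) is attained on 3-colorable graphs. If $R$ is the complement of a random color class, every edge that meets $S$ is cut with probability $\frac23$. For general graphs, we do not know the exact ratio against $m$, with or without a time bound.

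## 4 Extension to Symmetric Submodular Functions

Let $f:2^V\to\mathbb R_{\ge0}$ be submodular with $f(S)=f(V\setminus S)$. Define $m$ and universal splits as before, with $f$ in place of $cut$. A maximizer $M$ of $f$ now takes the place of the matrix $Y$.

**Lemma 7** *For all $A\subseteq S\subseteq V$, we have $f(S\cap M)+f(S\setminus M)\ge2f(A)-2f(S)$.*

**Proof.** Let $X=M\setminus S$ and $X'=V\setminus(M\cup S)$. By symmetry, $f(S\cup X)=f(X')$. Submodularity, non-negativity and the choice of $M$ give

$$f(S\cap M)+f(X)\ge f(M)\ge f(A\cup X)\ge f(A)+f(X')-f(S).$$

The set $V\setminus M$ is also a maximizer, so in the same way

$$f(S\setminus M)+f(X')\ge f(A)+f(X)-f(S).$$

Adding the two inequalities proves the lemma. ■

**Theorem 4** *Every non-negative symmetric submodular function has a $\rho$-universal split with $\rho=(\sqrt{17}-3)/2>0.561$. No algorithm making polynomially many value queries samples, for all such functions, a universal split with a constant ratio above $\frac12$.*

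**Proof.** Let $\sigma=(5-\sqrt{17})/2$, a root of $\sigma^2-5\sigma+2=0$. Choose $N$ uniformly from $\{M,V\setminus M\}$. Let $R$ contain all of $N$, and each other element independently with probability $\sigma$.

Fix $A\subseteq S$ and let $A'=S\setminus A$. We use the sampling inequality of [8, Lemma 2.3]. It states that for submodular $g$ and independent samples $X(\sigma),X'(\sigma)$ that keep each element with probability $\sigma$,

$$\mathbf E\,g(X(\sigma)\cup X'(\sigma))\ge(1-\sigma)^2g(\emptyset)+\sigma(1-\sigma)\big(g(X)+g(X')\big)+\sigma^2g(X\cup X').$$

Apply it to $g(Z)=f((S\cap N)\cup Z)$, with $X=A\setminus N$ and $X'=A'\setminus N$. Given $N$, the expectation of $f(S\cap R)$ is then at least

$$(1-\sigma)^2f(S\cap N)+\sigma(1-\sigma)\big[f((S\cap N)\cup A)+f((S\cap N)\cup A')\big]+\sigma^2f(S).$$

By submodularity, the sum of the square bracket over the two choices of $N$ is at least $2f(S)+f(A)+f(A')$. Moreover,

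$$f(S)+f(A')=f(S)+f(V\setminus A')\ge f(A)+f(V)\ge f(A).$$

Averaging over $N$ and using Lemma 7,

$$\begin{aligned}\mathbf Ef(S\cap R)&\ge(1-\sigma)^2\big(f(A)-f(S)\big)+\sigma(1-\sigma)\big(f(A)+\tfrac12f(S)\big)+\sigma^2f(S)\\&=(1-\sigma)f(A)-\tfrac12(\sigma^2-5\sigma+2)f(S)=\rho f(A).\end{aligned}$$

For the second statement, take $S=V$. By [8, Theorem 4.5], finding a set of expected value at least $(\frac12+\epsilon)\max f$ for all such $f$ requires exponentially many value queries. ■

These results also bound the benefit of adaptivity in stochastic probing. In that model, elements are active independently, and one probes a sequence of them subject to a prefix-closed constraint. The reward is $m(S)$, where $S$ is the set of active elements found. The adaptivity gap is the ratio of the best adaptive to the best non-adaptive expected reward. Gupta, Nagarajan and Singla [12] bounded it by $40$ for non-negative submodular functions. Bradac, Singla and Zuzic [4] bounded it by $2$ for monotone ones, which gives $4$ for cuts through coverage.

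Applying the bound of [4] to the function $h$ of Theorem 1 gives a gap of at most $2/\rho^*<3.14$ for cuts. The first part of Theorem 1 uses only submodularity, so Theorem 4 likewise gives a gap of at most $(\sqrt{17}+3)/2<3.57$ for every symmetric submodular $f$ with $f(\emptyset)=0$.
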